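# CUTTING IT CLOSE! THE SMALLEST CUTOFF THAT GIVES PLAUSIBLE SCREENING WITH GRADIENTS 90% OR HIGHER CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plausible screening with gradients discards solutions of a convex simulation-optimization problem by checking inequalities that are relaxed by a cutoff $\mathsf D$. We determine how small this cutoff can be. Suppose that $k$ solutions are simulated independently, $n\ge2$ times each, with normal outputs and unknown covariances. Let $p$ be the probability that a $t$ variable with $n-1$ degrees of freedom exceeds $\sqrt{\mathsf D}$. For $p\le0.035$, the worst-case probability of retaining a near-optimal solution is exactly $(1-p)^k(1-2p)^{k-1}$. The formula extends to unequal sample sizes and gives the smallest valid cutoff at every confidence level of at least 90%. For fixed $n\ge3$, the published cutoff exceeds the smallest one by a factor that grows polynomially in $k$. For a class of experimental designs, we also bound the power of every valid screening procedure.

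## 1 INTRODUCTION

Suppose that a simulation model returns noisy estimates of a convex performance function and of its gradient. Each simulated solution then supplies an estimated supporting hyperplane. A candidate solution can be ruled out, without being simulated, if one of these hyperplanes lies too high above it. A cutoff determines how high is too high. A cutoff that is too small discards good solutions, and one that is too large wastes replications.

Plausible screening was developed by Plumlee and Nelson (2018) and Eckman et al. (2022), and is surveyed by Zhao et al. (2025). Eckman et al. (2021) introduced plausible screening with gradients (PSG). They showed that a cutoff based on two-dimensional Hotelling statistics is valid in every dimension, given three replications per solution. Their experiments led them to suggest that this cutoff could be tightened. We know of no later determination of how far.

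The question is a multiple-comparisons problem with unknown and unequal variances. Banerjee (1961) bounded the probability that two $t$ intervals for a common mean fail to overlap. Dalal (1978) treated several populations by covering all of their means at once. Hayter (1984) identified the least favorable configuration for the Tukey–Kramer method, in which variance ratios are known. PSG has two further complications. The two ends of each interval come from different, correlated estimators, and a third correlated estimator can delete the interval altogether.

This paper finds the least favorable covariances for PSG under normal outputs, and hence its smallest valid cutoff at confidence levels of at least 90%. The answer does not depend on the dimension, the locations of the simulated solutions, or the optimality tolerance. Two replications per solution suffice. In the experiment of Eckman et al. (2021), the cutoff falls from 12.6 to 8.82. With three replications in place of twenty, it falls from about 19,200 to 126. The main tool is an inequality for the probability that independent random intervals share a point.

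Section 2 describes the setting. Section 3 recasts PSG in terms of random intervals and gives bounds that hold for every cutoff, and Section 4 gives the exact result. Section 5 considers procedures other than PSG. Section 6 compares the cutoffs numerically, and Section 7 concludes. Proofs are in the appendix.

## 2 SETTING AND GOALS

The model and the procedure are those of Eckman et al. (2021).

### 2.1 Outputs and Acceptable Solutions

Let $\mathscr X\subseteq\mathbb R^q$ be convex with nonempty interior, and let $\mu:\mathscr X\to\mathbb R$ be convex and differentiable. For a tolerance $\delta\ge0$, the acceptable solutions are
$$\mathscr A=\{x_0\in\mathscr X:\mu(x_0)\le\inf\mu+\delta\}.$$

The experimental set is $\mathsf X=\{x_1,\dots,x_k\}$. At $x_i$ we observe $n_i$ i.i.d. copies of a performance estimator $Y(x_i)$ and a gradient estimator $G(x_i)$. The pair has mean $(\mu(x_i),\nabla\mu(x_i))$ and an unknown positive definite covariance matrix $\Psi_i$. Different solutions are simulated independently. Unless stated otherwise, the outputs are jointly normal and every $n_i\ge2$.

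### 2.2 The Screening Rule

Fix a cutoff $\mathsf D>0$ and put $c=\sqrt{\mathsf D}$. For a sample $w\in\mathbb R^n$ with mean $\bar w$ and sample standard deviation $s(w)$, define the lower confidence bound
$$\ell(w)=\bar w-c\,s(w)/\sqrt n .$$
The function $\ell$ is concave and positively homogeneous. It is therefore superadditive: $\ell(w+w')\ge\ell(w)+\ell(w')$.

Fix a candidate $x_0$. Let $Y_i\in\mathbb R^{n_i}$ collect the replications of $Y(x_i)$, and let $V_i$ collect those of $(x_0-x_i)^\top G(x_i)$. Then $U_i=Y_i+V_i$ collects estimates of the height at $x_0$ of the $i$th supporting hyperplane. PSG places $x_0$ in its retained set $\mathscr S(\mathsf D)$ if and only if
$$\max_i\ell(U_i)+\max_j\ell(-Y_j)\le\delta\qquad\text{and}\qquad\max_i\ell(V_i)\le\delta. \tag{1}$$
This is Equation (5) of Eckman et al. (2021). Their cutoff, which we denote by $\mathsf D^\circ$, is the $1-\alpha$ quantile of
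$$\max_i\frac{2(n_i-1)}{n_i-2}F_{2,n_i-2},$$
where the $F$ variables are independent. It requires every $n_i\ge3$.

### 2.3 Confidence

**Definition 1** A procedure has *finite-sample confidence* $1-\alpha$ at given sample sizes if it retains $x_0$ with probability at least $1-\alpha$, for every $\mu$, every $\Psi_1,\dots,\Psi_k$ and every $x_0\in\mathscr A$.

*Asymptotic confidence* drops normality. It asks that, for each fixed output distribution and each $x_0\in\mathscr A$, the lower limit of the retention probability be at least $1-\alpha$ as $\min_in_i\to\infty$.

For fixed $\mu$, $\delta$, $\mathsf X$ and $x_0\in\mathscr A$, our goal is to compute
$$C(\mathsf D)=\inf_{\Psi_1,\dots,\Psi_k}\mathbb P\big(x_0\in\mathscr S(\mathsf D)\big).$$

## 3 SCREENING AS AN INTERSECTION OF INTERVALS

Suppose that $x_0\in\mathscr A$. By convexity, the entries of $U_i$ have mean at most $\mu(x_0)$. By acceptability, the entries of $-Y_j$ have mean at most $\delta-\mu(x_0)$. The entries of $V_i=U_i-Y_i$ thus have mean at most $\delta$.

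Let a tilde denote a sample from which the true mean has been subtracted, and define
$$L_i=\ell(\tilde U_i),\qquad R_i=-\ell(-\tilde Y_i),\qquad E_i=\{\ell(\tilde V_i)\le0\}.$$
On $E_i$, superadditivity gives $L_i\le R_i$. Let $I_i=[L_i,R_i]$ on $E_i$, and let $I_i$ be empty otherwise. The bounds on the means show that (1) holds whenever these intervals share a point. Hence
$$\mathbb P\big(x_0\in\mathscr S(\mathsf D)\big)\ge\mathbb P(I_1\cap\dots\cap I_k\ne\emptyset). \tag{2}$$

Let $T_\nu$ denote a $t$ variable with $\nu$ degrees of freedom, and put
$$p_i=\mathbb P\big(T_{n_i-1}>\sqrt{\mathsf D}\big),\qquad Q(\mathsf D)=\frac{\prod_{i=1}^k(1-p_i)(1-2p_i)}{1-2\min_ip_i}.$$
With equal sample sizes, $Q(\mathsf D)=(1-p)^k(1-2p)^{k-1}$.

**Theorem 1** For every $\mathsf D>0$ and $x_0\in\mathscr A$,
$$C(\mathsf D)\ge\prod_{i=1}^k(1-p_i)(1-2p_i).$$
If $x_0\notin\mathsf X$, then also $C(\mathsf D)\le Q(\mathsf D)$.

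The lower bound comes from the event that every interval contains zero. At each solution, this event involves three one-sided $t$ tests whose directions lie in a half-plane. The worst arrangement makes two directions opposite and the third orthogonal to them. The cutoff $\mathsf D^\circ$, by comparison, protects every direction in the plane.

The upper bound is approached when performance estimators are much noisier than gradient estimators and one solution is much less noisy than the rest.

## 4 THE SMALLEST VALID CUTOFF

Intervals can share a point without all containing zero. The next theorem shows that, for small tail probabilities, this makes up the whole difference between the two bounds of Theorem 1.

**Theorem 2** Suppose that $k=1$ or $\max_ip_i\le0.035$. Then $C(\mathsf D)\ge Q(\mathsf D)$ for every $x_0\in\mathscr A$. Consequently,
$$C(\mathsf D)=Q(\mathsf D)\qquad\text{for every }x_0\in\mathscr A\setminus\mathsf X .$$

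The function $Q$ is continuous and strictly increasing. For $1-\alpha\in(1/2,1)$, let $\mathsf D^*$ be the unique solution of
$$Q(\mathsf D^*)=1-\alpha. \tag{3}$$

**Theorem 3** Let $1-\alpha\in[0.9,1)$. PSG has finite-sample confidence $1-\alpha$ if and only if $\mathsf D\ge\mathsf D^*$. With $\mathsf D=\mathsf D^*$, it also has asymptotic confidence $1-\alpha$.

Because $\mathsf D^\circ$ is valid, Theorem 3 gives $\mathsf D^*\le\mathsf D^\circ$, and so $\mathscr S(\mathsf D^*)\subseteq\mathscr S(\mathsf D^\circ)$ for every data set. The consistency guarantee of Eckman et al. (2021, Theorem 3) therefore carries over.

The constant 0.035 is not optimized, but Theorem 2 needs some such restriction. Take $k=2$, $\delta=0$, a constant $\mu$, and equal performance variances. Let the variances of $V_1$ and $V_2$ vanish, while their correlations with $Y_1$ and $Y_2$ tend to $-1$ and $+1$, respectively. Write $Z_i$ and $S_i$ for the standardized sample mean and standard deviation of $Y_i$. In the limit, retention requires
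$$Z_1\ge-cS_1,\qquad Z_2\le cS_2,\qquad Z_1-Z_2\le c(S_1+S_2).$$
This triangle has probability $O(c^2)$ as $c\to0$, whereas $Q$ has order $c$.

The interval inequality behind Theorem 2 also extends the two-sample bound of Banerjee (1961), with no restriction on the levels.

**Corollary 1** Consider $k\ge2$ independent normal samples with a common mean and arbitrary positive variances. Form a symmetric two-sided $t$ interval from each. The probability that the intervals share a point is at least the product of their $k-1$ smallest confidence levels.

## 5 LIMITS ON OTHER SCREENING PROCEDURES

We next ask how much could be gained by abandoning the form (1). In this section, $\delta=0$, $k\ge2$, and all sample sizes equal $n$.

We say that $\mathsf X$ *faces* $x_0$ if, for each $j$, there is a vector $v_j$ with
$$v_j^\top(x_0-x_j)=1\qquad\text{and}\qquad v_j^\top(x_i-x_j)<0\ \text{ for all }i\ne j.$$
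Such designs exist for every $k$ when $q\ge2$. For example, place the $x_j$ on the part of a sphere that is visible from $x_0$.

For $M>0$, consider the instances $(\mu,\Psi_1,\dots,\Psi_k)$ in which some slope $(x_0-x_j)^\top\nabla\mu(x_j)$ is at least $M$ times the standard error of its estimator $\bar V_j$. In each of them, $x_0$ is unacceptable. Let $\beta(M)$ be the infimum, over these instances, of the probability that a procedure screens out $x_0$.

Write $T'=(Z+M)/S$, where $Z$ is standard normal and $(n-1)S^2\sim\chi^2_{n-1}$ is independent of $Z$. Let $T^{(1)},\dots,T^{(k)}$ be independent copies of $T_{n-1}$, independent of $T'$. Let $c_0$ be the $1-\alpha$ quantile of their maximum. Its square is the cutoff of the gradient-only procedure of Eckman et al. (2021).

**Theorem 4** Suppose that $\mathsf X$ faces $x_0$. Every procedure with finite-sample confidence $1-\alpha$, randomized or not, satisfies
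$$\beta(M)\le\mathbb P(T'>c_0)+\mathbb P\Big(T'\le\max_{i<k}T^{(i)}\Big)\qquad\text{if }n\ge2,$$
and $\beta(M)\le2\alpha$ for every $M$ if $n=1$.

Now fix $k$, $n\ge2$ and $y>0$, and let $\alpha\to0$. Any family of such procedures has
$$\limsup\beta(yc_0)\le\mathbb P(S<y),$$
while PSG with cutoff $\mathsf D^*$ has
$$\liminf\beta(\gamma yc_0)\ge\mathbb P(S<y),\qquad\gamma=(3-2/k)^{1/(n-1)}.$$

In this limit, the slopes that recalibrated PSG is guaranteed to detect are within a factor $3^{1/(n-1)}$ of the best possible. The case $n=1$ shows that the requirement of two replications cannot usefully be weakened for these designs.

## 6 NUMERICAL COMPARISON

With a common sample size $n\ge3$, the published cutoff is
$$\mathsf D^\circ=(n-1)\Big[\big(1-(1-\alpha)^{1/k}\big)^{-2/(n-2)}-1\Big].$$
For fixed $n$ and $\alpha$, it has order $k^{2/(n-2)}$ as $k\to\infty$. In (3), $p$ has order $1/k$, so $\mathsf D^*$ has order $k^{2/(n-1)}$. The ratio $\mathsf D^\circ/\mathsf D^*$ therefore grows like $k^{2/((n-1)(n-2))}$.

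Table 1: The two cutoffs at $1-\alpha=0.95$, evaluated from their formulas and rounded.

| $n$ | $\mathsf D^\circ$, $k=5$ | $\mathsf D^*$, $k=5$ | $\mathsf D^\circ$, $k=100$ | $\mathsf D^*$, $k=100$ |
|---|---|---|---|---|
| 2 | undefined | 6,550 | undefined | $3.42\times10^6$ |
| 3 | 19,200 | 126 | $7.61\times10^6$ | 2,900 |
| 5 | 81.0 | 24.3 | 620 | 129 |
| 20 | 12.6 | 8.82 | 25.1 | 18.9 |
| $\infty$ | 9.17 | 7.06 | 15.2 | 12.8 |

The experiment of Eckman et al. (2021) has $k=5$ and $n=20$. There, every error allowance in (1) shrinks by about 16%. The gain is greatest when a budget is spread thinly over many solutions.

## 7 CONCLUSION

For normal outputs with unrestricted covariances, Equation (3) gives the smallest valid PSG cutoff at confidence levels of at least 90%. Computing it takes a one-dimensional root search. Any further improvement must restrict the covariances or change the rule.

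We have not proved the exact formula for all levels between 50% and 90%. Theorem 2 covers those levels for equal sample sizes and $k\ge8$, since $0.965^8\cdot0.93^7<1/2$. In the remaining cases, Theorem 1 determines the worst-case retention probability to within a factor $1-2\min_ip_i$. Common random numbers are also not covered, because our arguments use independence across solutions.

## 8 APPENDIX

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function.

### 8.1 The Geometry of One Interval

Fix a simulated solution $x_i$ and drop its index. We may write
$$\tilde U=\Gamma a,\qquad-\tilde Y=\Gamma b,\qquad\tilde V=\Gamma(a+b),$$
where $a,b\in\mathbb R^2$ and $\Gamma$ is an $n\times2$ matrix of independent $\mathcal N(0,n)$ entries.

For a unit vector $e$, the variable $\ell(\Gamma e)$ has the law of
$$\xi=Z-cS,$$
where $Z$ is standard normal, $\nu=n-1$, and $\nu S^2\sim\chi^2_\nu$ is independent of $Z$. In particular, $\mathbb P(\xi>0)=p$. Orthogonal unit vectors give independent copies of $\xi$.

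If $x_0\ne x_i$, positive definiteness makes $a$ and $b$ linearly independent. Let $d$ be the unit vector along $a+b$, so that $E=\{\ell(\Gamma d)\le0\}$. Let $\theta_a$ and $\theta_b$ be the angles from $d$ to $a$ and to $b$. They are positive, their sum is less than $\pi$, and
$$\|a\|\sin\theta_a=\|b\|\sin\theta_b. \tag{4}$$

If $x_0=x_i$, then $b=-a$ and $E$ always occurs. In this case we take a unit vector $d\perp a$ and redefine $E=\{\ell(\Gamma d)\le0\}$. This can only make $I$ smaller, so (2) remains true. We then have $\theta_a=\theta_b=\pi/2$, and (4) still holds.

Angular calculations of the following kind are familiar from simultaneous confidence bands (Wynn and Bloomfield 1971).

**Lemma 1** $\mathbb P(E,L>0)+\mathbb P(E,R<0)\le2p(1-p)$. Hence $\mathbb P(0\in I)\ge(1-p)(1-2p)$.

*Proof of Lemma 1.* The set $\{w\in\mathbb R^2:\ell(\Gamma w)>0\}$ is an open convex cone that omits the origin. It meets the unit circle in an arc, possibly empty, of length $W\le\pi$. The law of this arc is rotation invariant.

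Take two unit vectors at angle $\theta\in[0,\pi]$. Averaging over rotations shows that the arc contains the first but not the second with probability
$$A(\theta)=\frac{\mathbb E\min(W,\theta)}{2\pi}.$$
This function is nondecreasing and concave. By independence, $A(\pi/2)=p(1-p)$. The sum in the lemma is therefore
$$A(\theta_a)+A(\theta_b)\le2A\Big(\frac{\theta_a+\theta_b}2\Big)\le2p(1-p).$$
The second claim follows from $\mathbb P(E)=1-p$. □

### 8.2 Bounds for Every Cutoff

*Proof of Theorem 1.* The lower bound follows from (2), Lemma 1 and independence.

For the upper bound, label the solutions so that $p_1=\min_ip_i$. Let each $Y(x_i)$ be independent of $G(x_i)$, and give $G(x_i)$ covariance $N^2$ times the identity. Give $Y(x_1)$ standard deviation $N^2$, and give every other $Y(x_i)$ standard deviation $N^3$. Use the same underlying standard normal variables for all $N$. Write $Y_i'$ and $V_i'$ for the centered and standardized samples. These $2k$ samples are independent and do not depend on $N$.

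As $N\to\infty$,
$$\frac{\ell(V_i)-\delta}{N\|x_0-x_i\|}\to\ell(V_i')\qquad\text{for all }i,$$
and, for $i\ne1$,
$$\frac{\ell(U_i)+\ell(-Y_1)-\delta}{N^3}\to\ell(Y_i'),\qquad\frac{\ell(U_1)+\ell(-Y_i)-\delta}{N^3}\to\ell(-Y_i').$$
If (1) holds for infinitely many integers $N$, all of these limits are nonpositive. That event has probability
$$\prod_i(1-p_i)\prod_{i\ne1}(1-2p_i)=Q(\mathsf D).$$
The reverse Fatou lemma gives $C(\mathsf D)\le Q(\mathsf D)$. □

### 8.3 An Inequality for Random Intervals

**Lemma 2** Let $I_1,\dots,I_k$, $k\ge2$, be independent random compact intervals, possibly empty, whose endpoint distributions have no atoms. When $I_i\ne\emptyset$, let $\Delta_i$ be its distance from zero. Write $\mathbb P(I_i\ne\emptyset)=r_i+e_i$, with $r_i>0$ and $e_i\ge0$.

Suppose that there are continuous, convex, nonincreasing functions $H_i:[0,\infty)\to[0,1]$, with $H_i(0)=1$ and $H_i(\infty)=0$, such that
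$$\mathbb P(x\in I_i)\ge r_iH_i(|x|)\qquad\text{for all }x\in\mathbb R, \tag{5}$$
$$\int_0^t\mathbb P(I_i\ne\emptyset,\Delta_i>x)\,dx\le e_i\int_0^tH_i(x)\,dx\qquad\text{for all }t\ge0. \tag{6}$$
Then
$$\mathbb P\Big(\bigcap_iI_i\ne\emptyset\Big)\ge\Big(1+\min_j\frac{e_j}{r_j}\Big)\prod_ir_i.$$

*Proof of Lemma 2.* Let $N_j$ be the point of $I_j$ nearest to zero. Define
$$B_0=\{0\in I_i\text{ for all }i\},\qquad B_j=\{I_j\ne\emptyset,\ N_j\ne0,\ N_j\in I_i\text{ for all }i\ne j\}.$$
On each of these events the intersection is nonempty. On $B_j$, its point nearest to zero is $N_j$, which is an endpoint of $I_j$. Endpoints of different intervals coincide with probability zero, so $B_0,\dots,B_k$ are almost surely disjoint.

Put $\Pi=\prod_ir_i$ and $K_j=\prod_{i\ne j}H_i$. By (5), $\mathbb P(0\in I_j)\ge r_j$. Expanding the product $\mathbb P(B_0)=\prod_j\mathbb P(0\in I_j)$ gives
$$\mathbb P(B_0)\ge\Pi\Big(1+\sum_j\frac{\mathbb P(0\in I_j)-r_j}{r_j}\Big).$$
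Conditioning on $I_j$ and using (5) gives
$$\mathbb P(B_j)\ge\frac{\Pi}{r_j}\,\mathbb E\big[K_j(\Delta_j);\,I_j\ne\emptyset,\ \Delta_j>0\big].$$
Since $K_j(0)=1$, adding these bounds yields
$$\mathbb P\Big(\bigcap_iI_i\ne\emptyset\Big)\ge\Pi\Big(1+\sum_j\frac{\mathbb E[K_j(\Delta_j);I_j\ne\emptyset]-r_j}{r_j}\Big). \tag{7}$$

A product of nonnegative, nonincreasing convex functions is convex. Hence $-K_j'$ is nonnegative and nonincreasing, and is a mixture of indicators of intervals $[0,t]$. By (6),
$$\begin{aligned}\mathbb E[K_j(\Delta_j);I_j\ne\emptyset]-r_j&=e_j-\int_0^\infty(-K_j'(x))\,\mathbb P(I_j\ne\emptyset,\Delta_j>x)\,dx\\&\ge e_j\Big(1-\int_0^\infty(-K_j'(x))H_j(x)\,dx\Big).\end{aligned}$$
Call the last parenthesis $w_j$. If $\zeta_1,\dots,\zeta_k$ are independent with survival functions $H_1,\dots,H_k$, then $w_j$ is the probability that $\zeta_j$ is the smallest. Thus $w_j\ge0$ and $\sum_jw_j=1$. Substituting in (7) completes the proof. □

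*Proof of Corollary 1.* Take the common mean to be zero. An interval of level $1-2p$ has the form $\sigma[Z-cS,\,Z+cS]$. The density of $\xi=Z-cS$ is $f(x)=\mathbb E\phi(x+cS)$, which is nonincreasing on $[0,\infty)$. So $H(x)=\mathbb P(\sigma\xi>x)/p$ is convex, and (6) holds with equality for $e=2p$.

The ratio
$$\frac{f(-x)}{f(x)}=\frac{\mathbb E\exp(xcS-c^2S^2/2)}{\mathbb E\exp(-xcS-c^2S^2/2)}$$
is increasing in $x$. It follows that $\mathbb P(-\sigma\xi>x)\ge(1-p)H(x)$ for $x\ge0$. Therefore
$$\mathbb P(\pm x\in I)=\mathbb P(-\sigma\xi\ge x)-\mathbb P(\sigma\xi>x)\ge(1-2p)H(x),$$
which is (5) with $r=1-2p$. Now apply Lemma 2. □

### 8.4 Properties of the Confidence Bound

Let $f$ be the density of $\xi$, and set
$$\lambda=f(0)/p,\qquad m=\mathbb E\max(-\xi,0),\qquad z_p=\Phi^{-1}(1-p).$$
Parts (a) and (b) below are standard consequences of an increasing failure rate (Barlow and Proschan 1975). Part (d) combines bounds of Soms (1976) and Wallace (1959). We include the short proofs.

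**Lemma 3** For all $x\ge0$:

(a) $f(x)\ge\lambda\,\mathbb P(\xi>x)$, and $\mathbb E\max(\xi,0)\le p/\lambda$.

(b) $\mathbb P(-x<\xi\le0)\le(1-p)^2x/m$.

(c) $\mathbb E[\xi;\,0<\xi\le x]\le px/2$.

(d) $\lambda m\ge z_p^2$.

*Proof of Lemma 3.* The densities of $Z$ and $S$ are log-concave, and hence so is $f$. The failure rate of $\xi$ is thus nondecreasing. This gives the first claim in (a), and integrating it gives the second.

For (b), let $\bar F$ be the survival function of $-\xi$ given $\xi\le0$. Its integral over $[0,\infty)$ is $m'=m/(1-p)$. Log-concavity gives $\bar F(x+y)\le\bar F(x)\bar F(y)$, so $m'\le x+\bar F(x)m'$. Hence $1-\bar F(x)\le x/m'$, which is (b).

Part (c) holds because $f$ is nonincreasing on $[0,x]$ and has mass at most $p$ there.

For (d), the chi-squared moment generating function gives
$$f(0)=\mathbb E\phi(cS)=(2\pi)^{-1/2}(1+c^2/\nu)^{-\nu/2}.$$
The density of $T_\nu$ at $y$ is $(2\pi)^{-1/2}\,\mathbb E[S]\,(1+y^2/\nu)^{-(\nu+1)/2}$. Also,
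$$-\frac{d}{dy}\,\frac{(1+y^2/\nu)^{-(\nu-1)/2}}{y}=(1+y^{-2})(1+y^2/\nu)^{-(\nu+1)/2}.$$
Integrating from $c$ to infinity shows that $p\le f(0)\,\mathbb E[S]\sqrt{1+c^2/\nu}\,/c$. Since $m\ge-\mathbb E\xi=c\,\mathbb E[S]$, and $y/\sqrt{1+y}\ge\log(1+y)$ for $y\ge0$,
$$\lambda m\ge\frac{c^2}{\sqrt{1+c^2/\nu}}\ge\nu\log(1+c^2/\nu)=-2\log\big(\sqrt{2\pi}\,f(0)\big).$$
Finally, $\phi\circ\Phi^{-1}$ is concave and $\mathbb E\Phi(-cS)=p$. Jensen's inequality gives $f(0)\le\phi(z_p)$, and (d) follows. □

### 8.5 The Exact Worst Case

*Proof of Theorem 2.* If $k=1$, the right side of (2) is $1-p_1=Q(\mathsf D)$. For $k\ge2$, we verify the hypotheses of Lemma 2 for each interval, with
$$r=(1-p)(1-2p),\qquad e=2p(1-p).$$
These satisfy $r+e=1-p=\mathbb P(I\ne\emptyset)$ and $1+e/r=1/(1-2p)$. Lemma 2 will therefore give
$$\mathbb P\Big(\bigcap_iI_i\ne\emptyset\Big)\ge Q(\mathsf D). \tag{8}$$

The existence of a suitable function $H$ is unaffected by rescaling or reflecting an interval. Reflection exchanges the roles of $a$ and $b$, so we may assume that $1=\|a\|\le\|b\|$. Then (4) gives $\sin\theta_b\le\sin\theta_a$. Together with the restrictions on the angles in Section 8.1, this implies
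$$\theta_b\le\pi/2,\qquad\|b\|\le1/\sin\theta_b.$$
We take
$$H(x)=\max(1-x/\tau,\,0),\qquad\tau=\frac{(1-2p)m}{1-p}.$$

*Step 1: Condition (5).* Let $x>0$. If $I$ contains $0$ but not $x$, then $0\le R<x$. If $I$ contains $0$ but not $-x$, then $-x<L\le0$. Now $L$ has the law of $\xi$, and $-R$ has the law of $\|b\|\xi$ with $\|b\|\ge1$. Each of the two events thus has probability at most $\mathbb P(-x<\xi\le0)$. Lemmas 1 and 3(b) give, for $x\ge0$,
$$\mathbb P(\pm x\in I)\ge r-(1-p)^2x/m=r(1-x/\tau).$$
This proves (5).

*Step 2: A sufficient condition for (6).* For $x\ge0$, put
$$u(x)=\mathbb P(E,L>x),\qquad v(x)=\mathbb P(E,R<-x).$$
The integrand on the left of (6) is $u+v$. It suffices to find a convex function $h\ge u+v$ with
$$h(0)\le e\qquad\text{and}\qquad\int_0^\infty h\le\frac{e\tau}2=p(1-2p)m. \tag{9}$$
Indeed, $h-eH$ is then convex on $[0,\tau]$, nonpositive at $0$, and nonnegative on $[\tau,\infty)$. It is therefore first nonpositive and then nonnegative. Its total integral is nonpositive, so its integral over every $[0,t]$ is nonpositive too.

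*Step 3: The function $v$ is convex.* Condition on the deviations of the columns of $\Gamma$ from their means. These deviations are independent of the column means, which form a standard normal vector. We can then write
$$-R=\|b\|(Z_b-cS_b),\qquad E=\{Z_d\le cS_d\},$$
where $S_b,S_d\ge0$ are fixed and $Z_b,Z_d$ are standard normal with correlation $\cos\theta_b\ge0$. On $E$, the subprobability density of $-R$ at $x>0$ is
$$\frac{\phi(y)}{\|b\|}\,\Phi\Big(\frac{cS_d-y\cos\theta_b}{\sin\theta_b}\Big),\qquad y=\frac x{\|b\|}+cS_b.$$
This is nonincreasing in $x$. Averaging over the deviations shows that $v$ is convex.

*Step 4: The integral of $v$.* Realize $\xi$ as $\ell(\Gamma b)/\|b\|$, so that
$$J=\int_0^\infty v=\|b\|\,\mathbb E[\xi;\,\xi>0,\ E].$$
By Lemma 3(a), $J\sin\theta_b\le p/\lambda$.

For a second bound, resolve $d$ along $b$ and orthogonally to $b$. On $E$, superadditivity gives
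$$0\ge\ell(\Gamma d)\ge\xi\cos\theta_b+\xi'\sin\theta_b,$$
where $\xi'$ is an independent copy of $\xi$. If $\theta_b<\pi/2$, it follows that $\xi\le\max(-\xi',0)\tan\theta_b$ on $E$. Conditioning on $\xi'$ and applying Lemma 3(c) gives
$$J\le\|b\|\,\frac{pm}2\tan\theta_b.$$
Thus $J\cos\theta_b\le pm/2$, which also holds trivially when $\theta_b=\pi/2$. Squaring and adding the two bounds gives
$$J\le p\sqrt{\lambda^{-2}+m^2/4}. \tag{10}$$

*Step 5: A convex majorant of $u$.* We construct a convex function $\bar u\ge u$ with
$$\bar u(0)=u(0),\qquad\int_0^\infty\bar u\le\frac p{(1-p)\lambda}. \tag{11}$$
If $\theta_a\le\pi/2$, the argument of Step 3 shows that $u$ is convex. By Lemma 3(a), we may take $\bar u=u$.

If $\theta_a>\pi/2$, there is a unit vector $a^\perp$ orthogonal to $a$ with
$$a^\perp\sin\theta_a=d+|\cos\theta_a|\,a.$$
Suppose that $L>0$ and $E$ fails. Superadditivity then gives $\ell(\Gamma a^\perp)>0$. This last event has probability $p$ and is independent of $L$. Hence, for almost every $x>0$,
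$$-u'(x)\ge(1-p)f(x)\ge(1-p)\lambda\,\mathbb P(\xi>x)\ge(1-p)\lambda\,u(x).$$
So $\bar u(x)=u(0)\exp(-(1-p)\lambda x)$ dominates $u$. It satisfies (11) because $u(0)\le p$.

*Step 6: Verification of (9).* Let $h=\bar u+v$. This function is convex, and $h(0)\le e$ by Lemma 1. Put $t=1/(\lambda m)$. Since $p\le0.035$, we have $z_p>1.81$, and Lemma 3(d) gives $t<0.306$. By (10) and (11),
$$\frac1{pm}\int_0^\infty h\le\frac t{1-p}+\sqrt{t^2+\tfrac14}<0.318+0.587<0.93\le1-2p.$$
This proves (9), and hence (8). The theorem follows from (2) and Theorem 1. □

### 8.6 Confidence Results

*Proof of Theorem 3.* Suppose that $\mathsf D<\mathsf D^*$. Take a constant $\mu$ and any $x_0\notin\mathsf X$. By Theorem 1, $C(\mathsf D)\le Q(\mathsf D)<1-\alpha$, so confidence fails.

Now let $\mathsf D=\mathsf D^*$, and label the solutions so that $p_1=\min_ip_i$. If $k\ge2$, then for every $i\ne1$,
$$(1-p_i)(1-2p_i)\ge Q(\mathsf D^*)\ge0.9>0.965\cdot0.93.$$
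Thus $p_1\le p_i<0.035$. Theorem 2 therefore applies for every $k$ and gives finite-sample confidence. Increasing $\mathsf D$ only enlarges the retained set.

For asymptotic confidence, fix the output distributions and take any sequence of sample sizes with $\min_in_i\to\infty$. Then $\mathsf D^*$ has a finite limit. The intervals of Section 3 share a point exactly when $\ell(\tilde V_i)\le0$ for all $i$ and
$$\ell(\tilde U_i)+\ell(-\tilde Y_j)\le0\qquad\text{for all }i\ne j.$$
Discard any inequality that is trivial because $x_0=x_i$. Divide each remaining inequality by the sum of the true standard errors appearing in it. Each left side becomes a deterministic convex combination of at most two independent standardized confidence bounds.

Every subsequence has a further subsequence along which all the weights converge. Along it, the central limit theorem and Slutsky's theorem give a joint normal limit for the left sides, with nondegenerate marginals. The same limit arises for normal outputs with the same covariances. Hence the probabilities that the intervals share a point differ by $o(1)$ between the two models. Under normality, that probability is at least $1-\alpha$ by the proof of Theorem 2. Inequality (2) does not use normality, so the result follows. □

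### 8.7 Results for Arbitrary Procedures

*Proof of Theorem 4.* We embed a slippage problem of the kind studied by Karlin and Truax (1960).

Let the performance noise at each solution be standard normal. At $x_i$, let the gradient noise be $\sigma_iv_i$ times a standard normal variable, plus a standard normal vector in the subspace orthogonal to $x_0-x_i$. Take all of these to be independent. The covariances are positive definite, and the entries of $V_i$ have standard deviation $\sigma_i$.

Under $\mu\equiv0$, the solution $x_0$ is acceptable. As alternatives, consider the differentiable convex functions
$$\mu_{j,\varepsilon}(x)=\frac{M\sigma_j}{\sqrt n}\cdot\frac{\max\big(v_j^\top(x-x_j)+\varepsilon,\,0\big)^2}{2\varepsilon}.$$
For small $\varepsilon>0$, this function and its gradient vanish at every $x_i$ with $i\ne j$. At $x_j$, its gradient is $M\sigma_jv_j/\sqrt n$, so it is among the instances that define $\beta(M)$. Its value at $x_j$ tends to zero with $\varepsilon$.

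As $\varepsilon\to0$, the law of the data converges in total variation. In the limit, the data consist of $V_1,\dots,V_k$ together with independent noise of known distribution. The procedure therefore yields a randomized level-$\alpha$ test of the hypothesis that all $k$ samples have mean zero. For all $\sigma_1,\dots,\sigma_k$, its power is at least $\beta(M)$ when a single sample $j$ has mean $M\sigma_j/\sqrt n$.

This problem is invariant under separate positive rescalings of the $k$ samples, which form an abelian group. By the Hunt–Stein theorem (Lehmann and Romano 2005, Theorem 8.5.1), there is an invariant test with no larger size and no smaller minimum power. We apply the theorem after reducing to sufficient statistics. For $n\ge2$, the resulting test $\psi$ depends only on the $k$ one-sample $t$ statistics $T^{(1)},\dots,T^{(k)}$.

Let $\Lambda$ be the ratio of the density of $T'$ to the central $t$ density. It is increasing, by the monotone likelihood ratio property of the noncentral $t$ family. With $\mathbb E_0$ denoting expectation under the null hypothesis,
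$$\beta(M)\le\frac1k\sum_j\mathbb E_0\big[\psi\,\Lambda(T^{(j)})\big].$$
Split the $j$th term according to whether $T^{(j)}$ equals $T^{\max}=\max_iT^{(i)}$. The parts where it does not contribute at most $\mathbb P(T'\le\max_{i<k}T^{(i)})$ in total. By the Neyman–Pearson lemma, the other parts contribute
$$\frac1k\,\mathbb E_0\big[\psi\,\Lambda(T^{\max})\big]\le\frac1k\,\mathbb E_0\big[\Lambda(T^{\max});\,T^{\max}>c_0\big]\le\mathbb P(T'>c_0).$$
This proves the bound for $n\ge2$.

For $n=1$, an invariant test depends only on the $k$ signs. Their likelihood ratio under any of the alternatives is at most 2, so $\beta(M)\le2\alpha$.

Finally, let $\alpha\to0$ and $M=yc_0$. Then $c_0\to\infty$, and $T'/c_0$ converges in distribution to $y/S$. The upper bound therefore tends to $\mathbb P(S<y)$.

For PSG, the second condition in (1) alone gives $\beta(M)\ge\mathbb P(T'>\sqrt{\mathsf D^*})$ for every $M$. Moreover,
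$$\mathbb P(T_{n-1}>c_0)\sim\frac\alpha k,\qquad\mathbb P\big(T_{n-1}>\sqrt{\mathsf D^*}\big)\sim\frac\alpha{3k-2}.$$
The tail of $T_{n-1}$ at $x$ is asymptotic to a constant times $x^{-(n-1)}$, so $\sqrt{\mathsf D^*}/c_0\to\gamma$. Taking $M=\gamma yc_0$ gives $\liminf\beta(M)\ge\mathbb P(S<y)$. □
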